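\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Query Complexity of Active L1 Regression:\\ Adaptivity Helps and Properness Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, the number of labels needed for $\ell_1$ regression. A learner who knows an $n\times d$ data matrix and wants a $(1+\eps)$-approximate solution with probability $1-\delta$ needs
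\[
\Theta\Big(\frac{d+\log(1/\delta)}{\eps^2}+\frac{d\log(1/\delta)}{\eps}\Big)
\]
label queries. This is polynomially below the upper bound of Parulekar, Parulekar and Price, and polynomially above their lower bound. Two rounds of queries attain it, whereas the complexity with one round is $\Theta(\frac{d}{\eps^2}\log\frac1\delta)$. We also show that if the learner may output any vector of predictions, the last term drops to $d\log\frac1\delta$, and that this is again tight. The upper bounds come from learning a sampling distribution by following the perturbed leader, with a perturbation built from the Lewis weights.
\end{abstract}

\section{Introduction}

In $\ell_1$ regression, a matrix $X\in\R^{n\times d}$ with rows $x_i$ and a label vector $y\in\R^n$ define the objective
\[
f(\beta)=\norm{X\beta-y}_1,\qquad \OPT=\min_{\beta\in\R^d}f(\beta).
\]
Suppose that $X$ is in hand but each label has to be paid for. How many labels does it take to get close to $\OPT$? Is there any use in looking at some of them before choosing the rest? Parulekar, Parulekar and Price~\cite{PPP21} and Chen and Derezi\'nski~\cite{CD21} studied the following model.

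\begin{problem}[Active L1 regression]\label{prob}
A randomized learner is given $X$ and may read up to $m$ entries of an arbitrary fixed vector $y$, choosing each in light of the earlier ones. With probability at least $1-\delta$, its output $\wh\beta$ must satisfy $f(\wh\beta)\le(1+\eps)\OPT$.
\end{problem}

The \emph{query complexity} is the least $m=m(d,\eps,\delta)$ that works for all $n$ and $X$. Write $L=\ln(1/\delta)$. The standard algorithm samples rows according to their Lewis weights and minimizes the reweighted empirical loss. The bounds of~\cite{PPP21}, which to our knowledge are the best known, are
\begin{equation}\label{eq:old}
\Omega\Big(\frac{d}{\eps^2}+\frac{L}{\eps^2}+dL\Big)\ \le\ m\ \le\ O\Big(\frac{d}{\eps^2}\log\frac{d}{\eps\delta}\Big).
\end{equation}
As its authors point out, the left side multiplies the parameters $d$, $1/\eps^2$ and $L$ two at a time, and the right side multiplies all three. The gap is at least of order $\min\{d,1/\eps^2,L\}$. Our main result is that neither side is the truth.

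\begin{theorem}[Informal]\label{thm:informal1}
The query complexity of Problem~\ref{prob} is
\[
\Theta\Big(\frac{d}{\eps^2}+\frac{L}{\eps^2}+\frac{dL}{\eps}\Big),
\]
and it is attained with two rounds of queries.
\end{theorem}

Each side of~\eqref{eq:old} turns out to answer a different question. Call a learner \emph{nonadaptive} if it chooses all its queries before seeing a label. Call it \emph{improper} if it may output any $\wh y\in\R^n$ with $\norm{\wh y-y}_1\le(1+\eps)\OPT$; a \emph{proper} learner must have $\wh y=X\wh\beta$.

\begin{theorem}[Informal]\label{thm:informal2}
For nonadaptive learners, proper or not, the query complexity is $\Theta(dL/\eps^2)$. For adaptive improper learners it is $\Theta(d/\eps^2+L/\eps^2+dL)$.
\end{theorem}

For example, when $d=L=1/\eps^2$, nonadaptive, adaptive proper and adaptive improper learners need $\Theta(d^3)$, $\Theta(d^{2.5})$ and $\Theta(d^2)$ labels respectively. Lewis weight sampling is therefore optimal among nonadaptive methods once $\delta\le\eps/d$, yet a second round beats it by a factor of up to $1/\eps$.

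The two-round learner estimates the whole function $f$ up to an additive constant, so the same labels serve every constrained or penalized version of the problem. Under a constraint, adaptivity helps even for constant $\delta$. We show that $s$-sparse $\ell_1$ regression then takes $\widetilde\Theta(s/\eps^2+d/\eps)$ labels in two rounds and $\Theta(d/\eps^2)$ in one.

All of these results count labels. Our learners solve nonconvex optimization problems, and we do not know whether the adaptive bounds can be reached in polynomial time.

\subsection{Related Work}

\paragraph{Active regression:}
The upper bound in~\eqref{eq:old} and the first two terms of the lower bound were found independently in~\cite{CD21}, which remarks that adaptivity seems to be of little use in regression. For least squares, $\Theta(d/\eps)$ labels are optimal at constant $\delta$~\cite{CP19}. Other $\ell_p$ losses are treated up to logarithmic factors in~\cite{MMWY22,WY23}, and constrained least squares in~\cite{GKM26}. Like~\cite{DDH09,MMWY22}, we start from a constant-factor solution and work with its residual. The second stage of~\cite{DDH09} samples according to that residual, which requires reading all of $y$.

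\paragraph{Subspace embeddings:}
Lewis weight sampling preserves $\norm{X\beta}_1$ for all $\beta$ with $O(d\log d/\eps^2)$ rows~\cite{Tal90,CP15}. Reis and Rothvoss~\cite{RR26} showed that $O(d/\eps^2)$ carefully chosen rows suffice. We use their theorem only at constant accuracy, to find the starting point.

\paragraph{Active classification:}
Choosing a sampling distribution under which every relevant hypothesis has a low-variance loss estimate is a familiar idea in contextual bandits and active classification~\cite{DHK11,HAH15}. Hanneke~\cite{Han25} removed the disagreement coefficient from the leading term for agnostic active classification. His improper learner sets aside regions of high variance and samples them more heavily. The growing envelope in Section~\ref{sec:improper} is a real-valued relative of that idea.

\paragraph{Our approach.}
The analyses in~\cite{PPP21,CD21} remove the labels with a contraction inequality. This discards the fact that the residuals have small total mass, which is what we need to exploit. We use a stability argument for following the perturbed leader~\cite{KV05} instead. It draws on the monotonicity argument for nonconvex losses in~\cite{AGH19,SN20}, on the multiplicative stability of~\cite{AJL19}, and on the use of regret bounds to prove tail bounds~\cite{RS17}. The perturbation has to lie in the zonotope generated by the rows of $X$ and be insensitive to small shifts in every direction. Shift-insensitive densities on convex bodies have recently been used in discrepancy theory~\cite{GFL26}. Ours extends to zonotopes the classical $\cos^2$ density, which minimizes Fisher information on an interval.

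\section{Preliminaries: Importance Sampling and Lewis Weights}

Throughout, $0<\eps\le1/20$ and $0<\delta\le1/100$, and all hidden constants are universal. In the upper bounds we prove error $O(\eps)$ with probability $1-O(\delta)$, which suffices after rescaling. There we may assume that $X$ has rank $d$ and no zero rows. Inequalities between vectors are coordinatewise, and $t_+=\max\{t,0\}$.

\begin{definition}[Sampling at rates $p$]
Let $p\in\R_{>0}^n$ have integer sum $N$. Draw $i_1,\dots,i_N$ independently with $\Pr[i_k=i]=p_i/N$. The resulting estimate of a sum $\sum_i\phi_i$ is $\sum_k\phi_{i_k}/p_{i_k}$.
\end{definition}

When we specify only a lower bound on $p$, we increase it arbitrarily until its sum is the next integer, or a stated larger one. We need two standard tail bounds.

\begin{lemma}\label{lem:chernoff}
Let $Z_1,\dots,Z_T\in[0,b]$ be adapted to a filtration $(\mathcal F_t)$, and let $\mu=\sum_t\E[Z_t\mid\mathcal F_{t-1}]$. Each of the inequalities $\sum_tZ_t\le2\mu+bL$ and $\sum_tZ_t\ge\mu/2-bL$ holds with probability at least $1-\delta$.
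\end{lemma}
\begin{proof}
Take $b=1$. For $Z\in[0,1]$, convexity gives $\E e^{Z}\le e^{2\E Z}$ and $\E e^{-Z}\le e^{-\E Z/2}$. Hence $\exp(\sum Z_t-2\mu)$ and $\exp(\mu/2-\sum Z_t)$ have mean at most $1$, and Markov's inequality applies.
\end{proof}

\begin{lemma}[Talagrand's inequality~\cite{Tal96,Bou02}]\label{lem:talagrand}
Consider a family of vectors $\phi\in\R^n$, each satisfying $\max_i|\phi_i|/p_i\le b$ and $\sum_i\phi_i^2/p_i\le\sigma^2$. Sample at rates $p$, and let $Z$ be the supremum over the family of the absolute error in estimating $\sum_i\phi_i$. With probability at least $1-\delta$, $Z=O(\E Z+\sigma\sqrt L+bL)$.
\end{lemma}

\subsection{Properties of Lewis Weights}

\begin{definition}[Lewis weights~\cite{Lew78,CP15}]
The $\ell_1$ Lewis weights of $X$ are the unique positive solution of $w_i^2=x_i^\top(\sum_jx_jx_j^\top/w_j)^{-1}x_i$.
\end{definition}

We choose coordinates on $\R^d$ in which $\sum_jx_jx_j^\top/w_j=I$. Then
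\[
x_i=w_i\theta_i,\qquad\norm{\theta_i}_2=1,\qquad\sum_iw_i\theta_i\theta_i^\top=I,\qquad\sum_iw_i=d.
\]
Since $\beta=\sum_i(x_i^\top\beta)\theta_i$, we get
\begin{equation}\label{eq:sens}
\norm{\beta}_2\le\norm{X\beta}_1\qquad\text{and}\qquad|x_i^\top\beta|\le w_i\norm{X\beta}_1.
\end{equation}
Let $B=\{\beta:\norm{X\beta}_1\le1\}$. The next two lemmas are proved in Appendix~\ref{app:lemmas}. The first supplies our perturbation.

\begin{lemma}\label{lem:noise}
For each even integer $r\ge2$ there is a mean-zero random vector $\xi\in\R^d$ with a density such that $|\ip{\xi}{\beta}|\le\frac\pi2\norm{X\beta}_1$ for all $\beta$, and
\[
\big|\Pr[\xi+u\in A]^{1/r}-\Pr[\xi\in A]^{1/r}\big|\le2\norm{u}_2
\]
for every $u\in\R^d$ and every Borel set $A$.
\end{lemma}

The second replaces $\norm{X\beta}_1$ in~\eqref{eq:sens} by the mass of $X\beta$ above a given envelope. It uses a variant of regularized Lewis weights~\cite{BLL21}.

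\begin{lemma}\label{lem:reg}
Let $E>0$, and let $\ell\in\R^n_{\ge0}$ satisfy $\norm{\ell}_1\le E$. There is $q\in\R^n_{>0}$ with $\norm{q}_1\le d+E^2/\eps^2$ such that for all $i$ and $\beta$,
\[
|x_i^\top\beta|\le2q_i\Big(\eps+\sum_j(|x_j^\top\beta|-\ell_j)_+\Big).
\]
\end{lemma}

\section{Proof Overview}

\begin{theorem}\label{thm:main}
There is a learner that makes $O(\frac{d+L}{\eps^2}+\frac{dL}{\eps})$ queries in two rounds and outputs a continuous function $\wh f:\R^d\to\R$ with the following property. For every $y$, with probability at least $1-\delta$ there is a number $\Delta$ such that
\begin{equation}\label{eq:surrogate}
|\wh f(\beta)+\Delta-f(\beta)|\le\eps f(\beta)\qquad\text{for all }\beta\in\R^d.
\end{equation}
The same guarantee can be had with $O(dL/\eps^2)$ nonadaptive queries.
\end{theorem}

Property~\eqref{eq:surrogate} is a form of the robust uniform convergence of~\cite{CD21}. It implies that a minimizer of $\wh f$ is a $\frac{1+\eps}{1-\eps}$-approximate minimizer of $f$. This remains true if we impose the same constraint on both functions, or add the same nonnegative penalty to both.

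\begin{theorem}\label{thm:improper}
There is an adaptive learner that makes $O(\frac{d+L}{\eps^2}+dL)$ queries and, for every $y$, outputs $\wh y\in\R^n$ with $\norm{\wh y-y}_1\le(1+\eps)\OPT$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:class}
Let $\mathcal C\subseteq\R^d$ be nonempty, and suppose that $X\mathcal C$ is closed and has pseudo-dimension at most $k$ as a class of functions on $[n]$. Two rounds and
\[
O\Big(\frac{k\log(1/\eps)+L}{\eps^2}+\frac d\eps\log\frac1{\eps\delta}\Big)
\]
queries suffice to find, with probability at least $1-\delta$, a point $\wh\beta\in\mathcal C$ with $f(\wh\beta)\le(1+\eps)\min_{\mathcal C}f$.
\end{theorem}

For $s$-sparse vectors, $k=O(s\log(ed/s))$. Theorem~\ref{thm:class} is proved in Appendix~\ref{app:class}.

\paragraph{What has to be estimated.}
Subtracting a constant-factor solution, we may assume $\norm{y}_1=O(\OPT)$. Define the \emph{overlap} of a prediction $v$ with a label $t$ to be $\gamma(v,t)=\min\{|t|,(v\sign t)_+\}$. It is monotone and $1$-Lipschitz in $v$, and $|v-t|=|t|+|v|-2\gamma(v,t)$. So
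\begin{equation}\label{eq:decomp}
f(\beta)=\norm{y}_1+\norm{X\beta}_1-2G(\beta),\qquad G(\beta)=\sum_ig_i(\beta),\qquad g_i(\beta)=\gamma(x_i^\top\beta,y_i).
\end{equation}
The first term does not depend on $\beta$ and the second is known. We use the sample only for $G$, whose terms obey $0\le g_i(\beta)\le\min\{|y_i|,|x_i^\top\beta|\}$.

\paragraph{Where the three terms come from.}
Scale so that $\norm{y}_1\le1$ and only $\beta\in B$ matter, and sample at rates $Kw$. Consider the three terms of Lemma~\ref{lem:talagrand}. We show that $\E Z=O(K^{-1/2})$, which calls for $d/\eps^2$ labels. One sample contributes at most $1/K$, which calls for $dL/\eps$. The variance can be as large as $1/K$, and this alone is responsible for the product $dL/\eps^2$.

The variance would be small enough if we took $L/\eps^2$ more samples in proportion to $|y_i|$. We cannot learn $|y|$, but we can learn a substitute that is as good for this purpose. An online algorithm passes over the first sample in search of a $\beta$ whose estimate has large variance. Whenever it plays a distribution $\pi$ on $B$, we answer with rates proportional to $\E_{\beta\sim\pi}|x_i^\top\beta|$, and these make its expected gain small. Because it has low regret, no $\beta$ has large variance against the average of our answers. That average is used in the second round.

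\paragraph{Improper learning.}
The term $dL/\eps$ arises when $X\beta$ has a tall spike on lightly sampled rows, since we must then measure the spike's overlap with $y$ to within $\eps$. An improper learner can cut the spike off. Doing so increases the loss only if more than half of the spike overlaps $y$, and that is detectable at constant relative accuracy. We grow an envelope that absorbs such spikes and clip the prediction to it. The envelope stays small because each spike it absorbs uses up part of $\norm{y}_1$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every $d\ge1$, a learner that achieves ratio $1+\eps$ with probability $1-\delta$ on all instances needs
\begin{enumerate}
\item[(a)] $\Omega(dL/\eps)$ queries if it is proper;
\item[(b)] $\Omega(dL/\eps^2)$ queries if it is nonadaptive, even if it is improper;
\item[(c)] $\Omega((d+L)/\eps^2+dL)$ queries, even if it is adaptive and improper.
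\end{enumerate}
\end{theorem}

For (a) we use the fact that $\ell_1$ minimizers need not be unique. Take $d+1$ large blocks of identical rows, arranged so that the residuals of the blocks always sum to $1$. Every point of a simplex is then optimal. Changing a $\Theta(\eps)$ fraction of the labels in one hidden block breaks the tie in favor of one vertex, and a proper learner has to find that block. For (b), all the noise is placed in one of $d$ blocks, so a nonadaptive learner must spend $L/\eps^2$ queries on each. Part (c) uses the instances of~\cite{PPP21}, which we check remain hard for improper learners. The proofs are in Appendix~\ref{app:lower}. Theorems~\ref{thm:main}, \ref{thm:improper} and~\ref{thm:lower} together give Theorems~\ref{thm:informal1} and~\ref{thm:informal2}.

\section{Proof of Theorem \ref{thm:main}}

The first two lemmas, proved in Appendix~\ref{app:constant}, fix the origin and the scale.

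\begin{lemma}\label{lem:start}
With $O(dL)$ nonadaptive queries one can find $\beta_0$ such that $f(\beta_0)\le73\,\OPT$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:scale}
With $O(dL)$ nonadaptive queries one can find $R\ge0$ such that, with probability at least $1-2\delta$, we have $R\le40\norm{y}_1$ and the truncated labels
\[
\bar y_i=\sign(y_i)\min\{|y_i|/R,\,w_i\}
\]
satisfy $\norm{\bar y}_1\le1/4$. For $R=0$, $\bar y$ is defined as the limit $R\downarrow0$.
\end{lemma}

Write $\bar g_i(\beta)=\gamma(x_i^\top\beta,\bar y_i)$. By~\eqref{eq:sens}, for every positive $\rho\ge\max\{\norm{X\beta}_1,R\}$,
\begin{equation}\label{eq:rescale}
g_i(\beta)\le\rho\,\bar g_i(\beta/\rho).
\end{equation}
If $\norm{\bar y}_1\le1/4$, $\beta\ne0$ and $\norm{X\beta}_1\ge R$, it follows that $G(\beta)\le\norm{X\beta}_1/4$. So in the event of Lemma~\ref{lem:scale},
\begin{equation}\label{eq:local}
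f(\beta)\le f(0)\quad\Longrightarrow\quad\norm{X\beta}_1\le R.
\end{equation}

The next two lemmas bound the expectation and the variance.

\begin{lemma}\label{lem:mean}
Let $\phi_i:\R\to[0,z_i]$ be monotone and $1$-Lipschitz with $\phi_i(0)=0$. Sample at rates $p\ge Kw$. For every $\rho>0$,
\[
\E\max_{\norm{X\beta}_1\le\rho}\Big|\sum_k\frac{\phi_{i_k}(x_{i_k}^\top\beta)}{p_{i_k}}-\sum_i\phi_i(x_i^\top\beta)\Big|\le24\sqrt{\frac{\rho\norm{z}_1}{K}}.
\]
\end{lemma}

\begin{lemma}\label{lem:density}
There is an algorithm that makes $O(\frac d\eps\log\frac1{\eps\delta})$ nonadaptive queries to $\bar y$ and outputs $\ell\in\R^n_{\ge0}$ with $\norm{\ell}_1\le1/\eps$. If $|\bar y|\le w$ and $\norm{\bar y}_1\le1$, then with probability at least $1-2\delta$,
\begin{equation}\label{eq:density}
\sum_i\frac{\bar g_i(\beta)^2}{\bar g_i(\beta)+\ell_i}\le300\eps\qquad\text{for all }\beta\in B,
\end{equation}
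where $0/0=0$.
\end{lemma}

We first deduce the theorem from these lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rows read by Lemmas~\ref{lem:start}, \ref{lem:scale} and~\ref{lem:density} do not depend on the labels. Draw the three sets independently and query them all in the first round. Apply Lemma~\ref{lem:start} and move the origin to $\beta_0$, replacing $y$ by $y-X\beta_0$. Now $Y:=\norm{y}_1\le73\,\OPT$. Apply Lemma~\ref{lem:scale} to the new $y$ and Lemma~\ref{lem:density} to $\bar y$, and condition on the success of all three steps.

In the second round, sample at rates
\[
p\ge Kw+\frac L\eps\,\ell,\qquad K=\frac1{\eps^2}+\frac L\eps.
\]
This takes at most $Kd+L/\eps^2+1$ queries. Let $\wh G$ be the resulting estimate of $G$, and output $\wh f(\beta)=\norm{X\beta}_1-2\wh G(\beta)$. If $Y=0$ then $\wh G=G=0$. Otherwise put
\[
Z=\sup_\beta\frac{|\wh G(\beta)-G(\beta)|}{\norm{X\beta}_1+Y}.
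\]
Apply Lemma~\ref{lem:mean} with $z=|y|$ on each range $2^jY\le\norm{X\beta}_1+Y<2^{j+1}Y$. This gives
\begin{equation}\label{eq:EZ}
\E Z\le\sum_{j\ge0}\frac{24\sqrt{2^{j+1}Y^2/K}}{2^jY}=O(K^{-1/2})=O(\eps).
\end{equation}
By~\eqref{eq:sens}, $g_i(\beta)/p_i\le\frac\eps L\norm{X\beta}_1$. For the variance, take $\rho=40(\norm{X\beta}_1+Y)$ in~\eqref{eq:rescale}. Since $p_i\ge\frac L\eps(w_i+\ell_i)$ and $\bar g_i\le w_i$,
\[
\sum_i\frac{g_i(\beta)^2}{p_i}\le\frac{\eps\rho^2}{L}\sum_i\frac{\bar g_i(\beta/\rho)^2}{\bar g_i(\beta/\rho)+\ell_i}\le\frac{300\eps^2\rho^2}{L}.
\]
So Lemma~\ref{lem:talagrand} applies with $b=\eps/L$ and $\sigma^2=O(\eps^2/L)$, and $Z=O(\eps)$ with probability at least $1-\delta$. As $\norm{X\beta}_1+Y\le f(\beta)+2Y\le147f(\beta)$, equation~\eqref{eq:decomp} gives~\eqref{eq:surrogate} with $\Delta=Y$ and error $O(\eps)$.

For the nonadaptive learner, use Lemma~\ref{lem:start} together with $O(L)$ independent samples at rates $p\ge w/\eps^2$. By~\eqref{eq:EZ} and Markov's inequality, each has $Z=O(\eps)$ with probability at least $3/4$. With probability at least $1-\delta$ more than half of them do, and then so does their pointwise median.
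\end{proof}

\subsection{Stability of the Perturbed Leader}

Fix $a>0$ and an even $r\ge2$, and take $\xi$ from Lemma~\ref{lem:noise}. For continuous $H:B\to\R$ define
\[
\Phi(H)=\E_\xi\max_{\beta\in B}\big[H(\beta)+a\ip{\xi}{\beta}\big].
\]
The inner maximum is convex in $\xi$, and $a\beta$ is a subgradient for each maximizer $\beta$. A convex function is differentiable almost everywhere, so the maximizer is almost surely unique. Let $\pi_H$ be its law, and write $\pi_H(h)$ for the mean of $h$ under it. The functional $\Phi$ is convex, and
\begin{equation}\label{eq:phi}
\max H\le\Phi(H)\le\max H+2a,\qquad\Phi(H+h)\le\Phi(H)+\pi_{H+h}(h).
\end{equation}
The last inequality follows by using the maximizer for $H+h$ as a candidate for $H$.

Say that $h:B\to\R$ is a \emph{$(\Lambda,\zeta)$-ridge} if $h(\beta)=\phi(\ip{\theta}{\beta})$ for a unit vector $\theta$ and a monotone $\Lambda$-Lipschitz function $\phi:[-1,1]\to[0,\zeta]$.

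\begin{lemma}\label{lem:stable}
Let $h$ be a $(\Lambda,\zeta)$-ridge and let $c\in\R$.
\begin{enumerate}
\item[(a)] If $r=2$, then $|\pi_{H+ch}(h)-\pi_H(h)|\le4|c|\Lambda\zeta/a$.
\item[(b)] If $|c|\Lambda/a\le1/(6r)$, then $\pi_{H+ch}(h)\le3\pi_H(h)+3^{-r}\zeta$ and $\pi_H(h)\le3\pi_{H+ch}(h)+3^{-r}\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U(\xi)$ and $U'(\xi)$ be the values of $\ip{\theta}{\beta}$ at the maximizers for $H$ and $H+ch$. Fix $s>|c|\Lambda/a$, and put $u=U(\xi+s\theta)$ and $u'=U'(\xi)$. Each of these two maximizers is at least as good as the other for its own objective. Adding the two inequalities gives
\[
as(u-u')\ge c(\phi(u)-\phi(u'))\ge-|c|\Lambda|u-u'|,
\]
which forces $u\ge u'$. The same argument applies to $-s$, so almost surely
\[
U(\xi-s\theta)\le U'(\xi)\le U(\xi+s\theta).
\]
For $t\in[0,\zeta]$ let $P=\pi_H(h>t)$ and $P'=\pi_{H+ch}(h>t)$. Since $\phi$ is monotone, $P'$ lies between the two numbers $\Pr[\phi(U(\xi\pm s\theta))>t]$. Lemma~\ref{lem:noise}, followed by letting $s$ decrease, gives
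\[
|P'^{1/r}-P^{1/r}|\le2|c|\Lambda/a.
\]
For $r=2$ this implies $|P'-P|\le4|c|\Lambda/a$. For (b), convexity gives $(x+x')^r\le(1-1/r)^{1-r}x^r+r^{r-1}x'^r$ for $x,x'\ge0$. Hence $P'\le3P+3^{-r}$ and $P\le3P'+3^{-r}$. Now integrate over $t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mean}}

By scaling, take $\rho=1$, and assume $z\ne0$. Let $h_k(\beta)=\phi_{i_k}(x_{i_k}^\top\beta)/p_{i_k}$. This is a $(1/K,\zeta_k)$-ridge with $\zeta_k=z_{i_k}/p_{i_k}$, and $\E\sum_k\zeta_k=\norm{z}_1$. Let $H_k=\sum_{j\le k}\sigma_jh_j$ for independent uniform signs $\sigma_j$. By standard symmetrization the quantity to be bounded is at most $2\E\max|H_N|$. This is at most $4\E\max H_N$, because $H_N(0)=0$ and the law of $H_N$ is symmetric.

Take $r=2$. By~\eqref{eq:phi} and Lemma~\ref{lem:stable}(a),
\[
\Phi(H_k)\le\Phi(H_{k-1})+\sigma_k\pi_{H_{k-1}}(h_k)+\frac{4\zeta_k}{Ka}.
\]
The middle term has mean zero. So $\E\max H_N\le2a+4\norm{z}_1/(Ka)$, and we choose $a=\sqrt{\norm{z}_1/K}$. \qed

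\subsection{Proof of Lemma \ref{lem:density}}

Let $a=\eps$, and let $r$ be the least even integer that is at least $\ln(1/\eps)$, so that $3^{-r}\le\eps$. Put $K=\lceil(216r+L)/\eps\rceil$ and $T=Kd$. Sample $i_1,\dots,i_T$ at rates $Kw$. Starting from $H_0=0$, define for $t=1,\dots,T$
\[
\ell_i^t=\frac1\eps\E_{\beta\sim\pi_{H_{t-1}}}|x_i^\top\beta|,\qquad
h_{t,i}=\frac1{Kw_i}\cdot\frac{\bar g_i^2}{\bar g_i+\ell_i^t},\qquad
h_t=h_{t,i_t},\qquad H_t=H_{t-1}+h_t.
\]
Output $\ell=\frac1T\sum_t\ell^t$. Only the sampled labels are needed to compute it, and $\norm{\ell}_1\le1/\eps$.

The map $g\mapsto g^2/(g+\ell_i^t)$ is increasing, $1$-Lipschitz and at most $g$ for $g\ge0$. So $h_{t,i}$ is a $(1/K,\zeta_i)$-ridge with $\zeta_i=|\bar y_i|/(Kw_i)\le1/K$, and Lemma~\ref{lem:stable}(b) applies to it for all $|c|\le36$. Since $\E\zeta_{i_t}\le1/T$, Lemma~\ref{lem:chernoff} gives
\begin{equation}\label{eq:zeta}
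\sum_t\zeta_{i_t}\le3
\end{equation}
with probability at least $1-\delta$.

\paragraph{Bounding the sum on the sample.}
We have $\bar g_i(\beta)^2\le|\bar y_i|\,|x_i^\top\beta|$, so the choice of $\ell^t$ ensures $\pi_{H_{t-1}}(h_{t,i})\le\eps\zeta_i$ for every $i$. (If $\ell_i^t=0$, the left side is zero.) Therefore
\[
\Phi(H_t)-\Phi(H_{t-1})\le\pi_{H_t}(h_t)\le3\pi_{H_{t-1}}(h_t)+\eps\zeta_{i_t}\le4\eps\zeta_{i_t}.
\]
Under~\eqref{eq:zeta} this gives $\max H_T\le14\eps$.

\paragraph{Passing from the sample to all rows.}
Let $e_t=\sum_i\frac{w_i}dh_{t,i}$ be the conditional mean of $h_t$. For the analysis only, define $D_t=\sum_{s\le t}(e_s-18h_s)$. By convexity of $\Phi$, then~\eqref{eq:phi} and Lemma~\ref{lem:stable}(b),
\begin{align*}
\Phi(D_t)&\le\frac12\sum_i\frac{w_i}d\Phi(D_{t-1}+2h_{t,i})+\frac12\Phi(D_{t-1}-36h_t)\\
&\le\Phi(D_{t-1})+3\pi_{D_{t-1}}(e_t)+\frac\eps T-6\pi_{D_{t-1}}(h_t)+6\eps\zeta_{i_t}.
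\end{align*}
The variable $\pi_{D_{t-1}}(h_t)$ lies in $[0,1/K]$ and has conditional mean $\pi_{D_{t-1}}(e_t)$. So by Lemma~\ref{lem:chernoff}, with probability at least $1-\delta$,
\[
\sum_t\big(3\pi_{D_{t-1}}(e_t)-6\pi_{D_{t-1}}(h_t)\big)\le6L/K\le6\eps.
\]
Together with~\eqref{eq:zeta} this gives $\max D_T\le2\eps+6\eps+\eps+18\eps=27\eps$. Finally, $g^2/(g+\ell)$ is convex in $\ell$, so everywhere on $B$,
\[
\sum_i\frac{\bar g_i^2}{\bar g_i+\ell_i}\le\frac1T\sum_t\sum_i\frac{\bar g_i^2}{\bar g_i+\ell_i^t}=\sum_te_t=D_T+18H_T\le279\eps.
\]
This proves~\eqref{eq:density}. \qed

\section{Proof of Theorem \ref{thm:improper}}\label{sec:improper}

Apply Lemma~\ref{lem:start}, move the origin to $\beta_0$, apply Lemma~\ref{lem:scale}, and condition on the success of both. If $R=0$, the origin is optimal by~\eqref{eq:local}. Otherwise rescale the labels so that $R=1$. Then $\OPT=\Omega(1)$, so an additive error of $O(\eps)$ suffices. Fix a minimizer $\beta^*$ of $f$, which lies in $B$ by~\eqref{eq:local}. With $z=|\bar y|$ we have
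\[
z\le w,\qquad\norm{z}_1\le1/4,\qquad g_i=\bar g_i\le z_i\ \text{ on }B.
\]

For an \emph{envelope} $\ell\in\R^n_{\ge0}$, let $\clip_\ell(v)_i=\sign(v_i)\min\{|v_i|,\ell_i\}$. The mass and the overlap that clipping removes are
\[
S_\ell(\beta)=\sum_i(|x_i^\top\beta|-\ell_i)_+,\qquad M_\ell(\beta)=\sum_i(g_i(\beta)-\ell_i)_+.
\]
As in~\eqref{eq:decomp},
\begin{equation}\label{eq:clip}
\begin{aligned}
\norm{\clip_\ell(X\beta)-y}_1&=\norm{y}_1+\norm{\clip_\ell(X\beta)}_1-2\sum_i\min\{g_i(\beta),\ell_i\}\\
&=f(\beta)+2M_\ell(\beta)-S_\ell(\beta).
\end{aligned}
\end{equation}
Call $\ell$ \emph{good} if $2M_\ell(\beta^*)\le S_\ell(\beta^*)+300\eps$. Clipping the optimum to a good envelope costs at most $300\eps$.

\begin{lemma}\label{lem:envelope}
With $T=O(\frac{d+L}{\eps^2}+dL)$ adaptive queries one can find, with probability at least $1-3\delta$, envelopes $\ell^1\le\dots\le\ell^T$ such that $\norm{\ell^T}_1\le56$ and at least $T/4$ of them are good.
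\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Choose $J=\lceil4L\rceil$ indices $t\in[T]$ independently and uniformly. With probability at least $1-(3/4)^J\ge1-\delta$, one of them gives a good envelope. Take a fresh sample at rates $p\ge(w+L\ell^T)/\eps^2$, which costs $O((d+L)/\eps^2)$ queries.

For each chosen $t$, use this sample to estimate $\sum_i\min\{\bar g_i(\beta),\ell_i^t\}$ on $B$. The expected maximum error is at most $12\eps$ by Lemma~\ref{lem:mean}. In Lemma~\ref{lem:talagrand} we may take $b=\eps^2/L$ and $\sigma^2=b\norm{z}_1$. Apply that lemma with failure probability $\delta/J$, noting that $\ln(J/\delta)\le2L$. With probability at least $1-\delta$, all $J$ estimates have error $O(\eps)$ everywhere on $B$.

By the first line of~\eqref{eq:clip}, we now know $\norm{\clip_{\ell^t}(X\beta)-y}_1-\norm{y}_1$ to within $O(\eps)$ for every $\beta\in B$ and every chosen $t$. Output the vector $\clip_{\ell^t}(X\beta)$ with the smallest estimate. By the second line, one of the candidates has loss at most $\OPT+300\eps$, so the output has loss $\OPT+O(\eps)$. Finally undo the rescaling and add back $X\beta_0$.
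\end{proof}

\subsection{Proof of Lemma \ref{lem:envelope}}

Use $\Phi$ with $r=2$ and $a=\eps$. Let
\[
K=\frac1{\eps^2}+2L,\qquad T=\Big\lceil Kd+64L\Big(d+\frac{56^2}{\eps^2}\Big)+\frac{2L}\eps\Big\rceil.
\]
Start with $\ell^1=0$ and $H_0=0$, and abbreviate $S_t=S_{\ell^t}$ and $M_t=M_{\ell^t}$. Step $t=1,\dots,T$ is as follows.
\begin{enumerate}
\item Put $\widetilde H_t=\max\{H_{t-1},-2\eps\}-\frac{S_t}{8T}$, $\pi_t=\pi_{\widetilde H_t}$, and $b_i^t=\E_{\beta\sim\pi_t}(|x_i^\top\beta|-\ell_i^t)_+$.
\item Let $q^t$ be the weights of Lemma~\ref{lem:reg} for $\ell^t$ and $E=56$. Choose $p^t$ with sum $T$ such that
\[
p^t\ge Kw+64Lq^t+\frac{2L}\eps b^t.
\]
This is possible because $\norm{b^t}_1\le1$.
\item Query one row $i=i_t$, drawn with probability $p_i^t/T$. Put $h_t=(g_i-\ell_i^t)_+/p_i^t$ and $H_t=\widetilde H_t+h_t$.
\item Put $\ell^{t+1}=\ell^t+b^t/(\eps T)$. If $\norm{\ell^{t+1}}_1>56$, halt and fail.
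\end{enumerate}
The conditional mean of $h_t(\beta)$ is $M_t(\beta)/T$. In the sums below, terms after a halt are taken to be zero.

\paragraph{The leader finds little overlap.}
Since $\eps T\ge1$,
\[
\min\{z_i,\ell_i^{t+1}\}-\min\{z_i,\ell_i^t\}=\min\Big\{(z_i-\ell_i^t)_+,\frac{b_i^t}{\eps T}\Big\}\ge\frac{\pi_t\big((g_i-\ell_i^t)_+\big)}{\eps T}.
\]
Summing over $i$ and $t$ shows that always $\frac1T\sum_t\pi_t(M_t)\le\eps\norm{z}_1\le\eps/4$. Also $\pi_t(h_t)\le b_{i_t}^t/p_{i_t}^t\le\eps/(2L)$. The function $h_t$ is a $(1/K,\zeta_t)$-ridge, where $\zeta_t=z_{i_t}/p_{i_t}^t\le1/K$ has conditional mean at most $1/(4T)$. Two applications of Lemma~\ref{lem:chernoff} show that with probability at least $1-2\delta$,
\begin{equation}\label{eq:events}
\sum_t\pi_t(h_t)\le\eps\qquad\text{and}\qquad\sum_t\zeta_t\le1.
\end{equation}

\paragraph{Bounding the envelope and the scores.}
We always have $H_t(0)=0$, while $-2\eps+\eps\ip{\xi}{\beta}<0$ on $B$. So replacing $H_{t-1}$ by $\max\{H_{t-1},-2\eps\}$ does not change $\Phi$. By~\eqref{eq:phi} and Lemma~\ref{lem:stable}(a),
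\[
\Phi(\widetilde H_t)\le\Phi(H_{t-1})-\frac{\pi_t(S_t)}{8T},\qquad
\Phi(H_t)\le\Phi(\widetilde H_t)+\pi_t(h_t)+4\eps\zeta_t.
\]
Moreover $\pi_t(S_t)=\norm{b^t}_1=\eps T(\norm{\ell^{t+1}}_1-\norm{\ell^t}_1)$. Under~\eqref{eq:events}, summing gives
\begin{equation}\label{eq:score}
\max H_t+\frac\eps8\norm{\ell^{t+1}}_1\le2\eps+\eps+4\eps=7\eps
\end{equation}
for every step that is executed. As $\max H_t\ge0$, the algorithm does not halt.

\paragraph{Many envelopes are good.}
Let $s_t=S_t(\beta^*)+300\eps$, which is nonincreasing in $t$, and let $Z_t=h_t(\beta^*)/s_t$. Lemma~\ref{lem:reg} gives $|x_i^\top\beta^*|\le2q_i^ts_t$, so $Z_t\le1/(32L)$. By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta$,
\begin{equation}\label{eq:lowertail}
\sum_tZ_t\ge\frac1{2T}\sum_t\frac{M_t(\beta^*)}{s_t}-\frac1{32}.
\end{equation}
Suppose that~\eqref{eq:events} and~\eqref{eq:lowertail} hold but fewer than $T/4$ envelopes are good. Every other step has $M_t(\beta^*)>s_t/2$, so $\sum_tZ_t\ge\frac3{16}-\frac1{32}=\frac5{32}$. The partial sums $P_j=\sum_{t\le j}(Z_t-\frac1{8T})$ then satisfy $P_0=0$ and $P_T\ge1/32$. Let $\tau$ minimize $P_j$, so that $\tau<T$ and $P_\tau\le0$. Summation by parts gives
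\[
\sum_{t>\tau}s_t\Big(Z_t-\frac1{8T}\Big)=s_T(P_T-P_\tau)+\sum_{\tau<t<T}(s_t-s_{t+1})(P_t-P_\tau)\ge\frac{300\eps}{32}.
\]
Step $\tau+1$ begins by raising the score of $\beta^*$ to at least $-2\eps$. Since $S_t(\beta^*)\le s_t$,
\[
H_T(\beta^*)\ge-2\eps+\sum_{t>\tau}\Big(h_t(\beta^*)-\frac{S_t(\beta^*)}{8T}\Big)\ge-2\eps+\frac{300\eps}{32}>7\eps.
\]
This contradicts~\eqref{eq:score}. \qed

\appendix

\section{Constant-factor approximation}\label{app:constant}

\begin{theorem}[\cite{RR26} Theorem 1, at accuracy $1/2$]\label{thm:rr}
For every $A\in\R^{n\times k}$ there is a nonnegative diagonal matrix $S$ with at most $Ck$ nonzero entries such that $\frac12\norm{Au}_1\le\norm{SAu}_1\le\frac32\norm{Au}_1$ for all $u$. Here $C$ is a universal constant.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $\mathcal S$ be the set of $s\in\R^n_{\ge0}$ with at most $C(d+1)$ nonzero entries for which $S=\mathrm{diag}(s)$ satisfies the inequalities of Theorem~\ref{thm:rr} with $A=X$. It is compact because $X$ has no zero rows. For any $u\ge0$, applying the theorem to $[X~u]$ gives $s\in\mathcal S$ with $\ip{s}{u}\le\frac32\norm{u}_1$. A hyperplane strictly separating the convex hull of $\mathcal S$ from $\{s:s\le\frac32\mathbf 1\}$ would have a nonnegative normal $u$ contradicting this. So the two sets meet, and there is a distribution on $\mathcal S$, depending only on $X$, with $\E s_i\le3/2$ for all $i$.

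Draw $s$ from it, query its support, and let $\widetilde\beta$ minimize $\norm{S(X\beta-y)}_1$. Fix a minimizer $\beta^*$ of $f$. As in~\cite[Appendix A]{PPP21},
\[
\norm{X(\widetilde\beta-\beta^*)}_1\le2\norm{SX(\widetilde\beta-\beta^*)}_1\le4\norm{S(X\beta^*-y)}_1.
\]
The right side has mean at most $6\,\OPT$, so it is at most $24\,\OPT$ with probability at least $3/4$.

Generate $O(L)$ independent candidates, and measure distances by $\norm{X(\beta-\beta')}_1$. With probability at least $1-\delta$, more than half are within $24\,\OPT$ of $\beta^*$. Among all balls that are centered at a candidate and contain more than half of the candidates, take a smallest one, and let $\beta_0$ be its center. Its radius is at most $48\,\OPT$, and it contains a candidate within $24\,\OPT$ of $\beta^*$. Hence $f(\beta_0)\le73\,\OPT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $A(\rho)=\sum_i\min\{|y_i|/\rho,w_i\}$, extended continuously to $\rho=0$. Let $\wh A$ be its estimate from a sample at rates $\lceil50L\rceil w$. Both functions are continuous and nonincreasing, and tend to zero. Put $R=\min\{\rho\ge0:\wh A(\rho)\le1/10\}$. The case $y=0$ is trivial, so assume $y\ne0$.

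Each sample contributes at most $1/(50L)$. At $\rho=40\norm{y}_1$ we have $A(\rho)\le1/40$, so Lemma~\ref{lem:chernoff} gives $\wh A(\rho)\le\frac1{20}+\frac1{50}<\frac1{10}$ with probability at least $1-\delta$. Then $R\le40\norm{y}_1$.

It remains to bound $\norm{\bar y}_1=A(R)$. If $A(0)\le1/4$ we are done. Otherwise fix $\rho$ with $A(\rho)=1/4$. With probability at least $1-\delta$ we have $\wh A(\rho)\ge\frac18-\frac1{50}>\frac1{10}$. Then $R\ge\rho$, so $A(R)\le1/4$.
\end{proof}

\section{Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\kappa=2r$ and $\psi(s)=\int_0^s\arctan(t/\kappa)\,dt$. Then
\[
\frac1{\psi''(s)}=\kappa+\frac{s^2}\kappa,\qquad s\psi'(s)-\psi(s)=r\ln\Big(1+\frac{s^2}{\kappa^2}\Big).
\]
For $b\in\R^d$ write $s_i=\ip{\theta_i}{b}$, and put $W(b)=\sum_iw_i\psi(s_i)$. This function is smooth and even, and its Hessian is positive definite. So
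\[
\nabla W(b)=\sum_i\arctan(s_i/\kappa)\,x_i
\]
is a diffeomorphism from $\R^d$ onto a symmetric open convex set $\Omega$, with inverse $\nabla V$, where $V$ is the Legendre transform of $W$~\cite[Theorem 26.5]{Roc70}. Every $\xi\in\Omega$ satisfies $|\ip{\xi}{\beta}|\le\frac\pi2\norm{X\beta}_1$, and in particular $\Omega$ is bounded. Let $\xi$ have density $\nu$ proportional to $e^{-V}$ on $\Omega$. It has mean zero by symmetry. From now on $b=\nabla V(\xi)$.

\paragraph{Decay at the boundary.}
We have $s_i^2\le\norm{b}_2^2$ and $\sum_iw_is_i^2=\norm{b}_2^2$. Concavity of the logarithm therefore gives
\begin{equation}\label{eq:decay}
V(\xi)=\ip{\xi}{b}-W(b)=r\sum_iw_i\ln\Big(1+\frac{s_i^2}{\kappa^2}\Big)\ge r\ln\Big(1+\frac{\norm{b}_2^2}{\kappa^2}\Big).
\end{equation}
As $\xi$ approaches $\partial\Omega$, $\norm{b}_2\to\infty$. So for $0\le j\le r$, the function $\norm{b}_2^j\,\nu$ is bounded and tends to zero at the boundary. In particular $\mu:=\max_{\norm{e}_2=1}(\E\ip{e}{b}^r)^{1/r}$ is finite.

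\paragraph{Bounding the moments of $b$.}
For a unit vector $e$, using $\nabla^2V=(\nabla^2W)^{-1}$ and $\sum_iw_i\theta_i\theta_i^\top=I$,
\[
e^\top\nabla^2V\,e=\max_u\sum_iw_i\Big(2\ip{\theta_i}{e}\ip{\theta_i}{u}-\psi''(s_i)\ip{\theta_i}{u}^2\Big)\le\sum_iw_i\ip{\theta_i}{e}^2\Big(\kappa+\frac{s_i^2}\kappa\Big).
\]
Integrate the derivative of $\ip{e}{b}^{r-1}\nu$ along the chords of $\Omega$ parallel to $e$. The boundary terms vanish, so
\[
\E\ip{e}{b}^r=(r-1)\E\big[\ip{e}{b}^{r-2}\,e^\top\nabla^2V\,e\big]\le(r-1)\Big(\kappa\mu^{r-2}+\frac{\mu^r}\kappa\Big).
\]
Here we used H\"older's inequality, $\E s_i^r\le\mu^r$, and $\sum_iw_i\ip{\theta_i}{e}^2=1$. Maximizing over $e$ gives $\mu^r\le2r^2\mu^{r-2}+\mu^r/2$, so $\mu\le2r$.

\paragraph{Shifts.}
Extend $\nu$ by zero outside $\Omega$. The function $\nu^{1/r}$ is continuous, and its gradient $-\frac br\nu^{1/r}$ on $\Omega$ is bounded by~\eqref{eq:decay}. So it is Lipschitz on $\R^d$, and its derivative in any unit direction has $L_r$ norm at most $\mu/r\le2$. By Minkowski's inequality,
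\[
\norm{\nu^{1/r}(\cdot-u)-\nu^{1/r}}_{L_r}\le2\norm{u}_2.
\]
The triangle inequality in $L_r(A)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
For positive $q$ let $A_q=\sum_jx_jx_j^\top/q_j$, and consider the map
\[
q\ \longmapsto\ \Big(\max\big\{E\ell_i/\eps^2,\ (x_i^\top A_q^{-1}x_i)^{1/2}\big\}\Big)_{i\in[n]}.
\]
If two inputs agree coordinatewise within a factor $c$, their images agree within a factor $\sqrt c$. As in~\cite{CP15}, the map is thus a contraction in logarithmic coordinates, and it has a fixed point $q$. Each $q_i$ equals either $E\ell_i/\eps^2$ or $x_i^\top A_q^{-1}x_i/q_i$. The latter numbers sum to $d$, so $\norm{q}_1\le d+E^2/\eps^2$.

Let $v=X\beta$, $S=\sum_j(|v_j|-\ell_j)_+$ and $U=\max_i|v_i|/q_i$. By Cauchy--Schwarz, $v_i^2\le q_i^2\,\beta^\top A_q\beta$. Hence
\[
U^2\le\sum_j\frac{v_j^2}{q_j}\le\sum_{|v_j|\le2\ell_j}\frac{4\ell_j^2}{q_j}+U\sum_{|v_j|>2\ell_j}|v_j|\le4\eps^2+2US,
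\]
which implies $U\le2\eps+2S$.
\end{proof}

\section{Proof for restricted model classes}\label{app:class}

We use a standard consequence of~\cite[Proposition 2.1]{GG01} and~\cite[Theorem 2.6.7]{VW96}. Suppose a class of functions has pseudo-dimension at most $k$, values in $[0,U]$ and second moments $O(1)$, where $k\ge1$ and $U\ge2$. Then the expected supremum of the error of its empirical means on $m$ independent samples is
\begin{equation}\label{eq:vc}
O\Big(\sqrt{\frac{k\log U}m}+\frac{Uk\log U}m\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Assume $k\ge1$, and let $\OPT_{\mathcal C}=\min_{\mathcal C}f$. Run the first round of Theorem~\ref{thm:main}, but place the origin at a point of $\mathcal C$ closest to $\beta_0$ in the norm $\norm{X\,\cdot\,}_1$. By the triangle inequality its loss is at most $2f(\beta_0)+\OPT_{\mathcal C}\le147\,\OPT_{\mathcal C}$. If $R=0$ it is optimal. Otherwise rescale so that $R=1$. By~\eqref{eq:decomp} and~\eqref{eq:local}, it suffices to estimate $G$ to within $O(\eps)$ on $\mathcal C\cap B$, where $g_i=\bar g_i$.

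Increase the vector $\ell$ of Lemma~\ref{lem:density} until it is positive and has sum $2/\eps$. This preserves~\eqref{eq:density}. Let $\lambda=\eps\ell/2$, a probability distribution. For $g\ge0$ we have
\[
(g-\ell_i)_+\le\frac{g^2}{g+\ell_i},\qquad\frac{\min\{g,\ell_i\}^2}{\ell_i}\le\frac{2g^2}{g+\ell_i}.
\]
By the first inequality, $\sum_i\min\{g_i(\beta),\ell_i\}$ is within $300\eps$ of $G(\beta)$ on $B$. This sum is the mean under $\lambda$ of the function $i\mapsto\min\{g_i(\beta),\ell_i\}/\lambda_i$, which takes values in $[0,2/\eps]$. By the second inequality its second moment is at most $1200$.

As $\beta$ ranges over $\mathcal C\cap B$, these functions have pseudo-dimension at most $k$, since they arise from $X\beta$ by applying a fixed monotone map in each coordinate. In the second round, draw $m=O((k\log(1/\eps)+L)/\eps^2)$ rows from $\lambda$. By~\eqref{eq:vc} and Lemma~\ref{lem:talagrand}, all the means are estimated to within $O(\eps)$ with probability at least $1-\delta$.
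\end{proof}

\section{Lower Bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower} for a learner that makes at most $m$ queries, none of them repeated. Each instance consists of blocks of $N$ identical rows, where $N$ is large in terms of $m,d,\eps,\delta$. Call an output \emph{acceptable} if its loss is at most $(1+\eps)\OPT$.

\subsection{Finding a hidden block}

\begin{lemma}\label{lem:needle}
Fix $k\ge2$ blocks, a label vector $y^0$, and $0<\eta\le3/4$ with $\eta N$ an integer and $N\ge7m$. Form $y$ by choosing a uniform block $J$ and adding $1$ to a uniformly random set of $\eta N$ of its labels. Suppose no output is acceptable for two such vectors with different $J$. Then a learner with failure probability at most $\delta$ has $m\ge\frac k{16\eta}\ln\frac1{4\delta}$.
\end{lemma}
\begin{proof}
Fix the learner's random seed and run it on $y^0$. At most $k/4$ blocks receive more than $4m/k$ queries, and the output can be acceptable for at most one value of $J$. At least $3k/4-1\ge k/4$ blocks remain. If $J$ is one of these, then the queries of this run miss all the changed labels with probability at least
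\[
\Big(1-\frac{\eta N}{N-m}\Big)^{4m/k}\ge\Big(1-\frac{7\eta}6\Big)^{4m/k}\ge e^{-16\eta m/k}.
\]
In that event the run on $y$ is the same as the run on $y^0$, and it fails. Averaging over the seed gives $\delta\ge\frac14e^{-16\eta m/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Use blocks $0,1,\dots,d$. For $j\ge1$, block $j$ has rows $e_j$ and base label $0$. Block $0$ has rows $-\mathbf 1$ and base label $-1$. The value of $X\beta-y^0$ on block $j$ is $u_j$, where $u_j=\beta_j$ for $j\ge1$ and $u_0=1-\sum_j\beta_j$. Thus $\sum_{j=0}^du_j=1$.

Take a rational $\eta\in[2\eps,3\eps]$ and form $y$ as in Lemma~\ref{lem:needle}. Since $\sum_{j\ne J}|u_j|\ge|1-u_J|$,
\[
\frac{f(\beta)}N=\sum_{j\ne J}|u_j|+(1-\eta)|u_J|+\eta|1-u_J|\ \ge\ 1-\eta+2\eta|1-u_J|.
\]
The value $1-\eta$ is attained when $u_J=1$ and the other $u_j$ vanish. So an acceptable $\beta$ has $|1-u_J|\le\eps/(2\eta)\le1/4$. It also has $\norm{u}_1\le1+\eps<3/2$, because $f(\beta)/N\ge(1-\eta)\norm{u}_1$. Hence $J$ is the only index with $u_J\ge3/4$. Lemma~\ref{lem:needle} gives $m=\Omega(dL/\eps)$.
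\end{proof}

\begin{proof}[Proof of the term $dL$ in Theorem~\ref{thm:lower}(c)]
For $d\ge2$, use $d$ blocks with rows $e_j$, and take $y^0=0$ and $\eta=3/4$. Then $\OPT=N/4$, while label vectors with different $J$ are at $\ell_1$ distance $3N/2$. No $\wh y$ is acceptable for both, so Lemma~\ref{lem:needle} gives $m=\Omega(dL)$. For $d=1$ this term is dominated by $L/\eps^2$, which is proved next.
\end{proof}

\subsection{Biased coins}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b) and the rest of (c)]
Use $d$ blocks with rows $e_j$, and let $\eta=4\eps\le1/5$. Fix a nonempty $I\subseteq[d]$ and signs $\sigma\in\{\pm1\}^I$. The labels in block $j$ are independent Bernoulli variables with mean $\mu_j$, where $\mu_j=\frac12+\sigma_j\eta$ for $j\in I$ and $\mu_j=0$ otherwise.

We may assume $\wh y\in[0,1]^n$, since projecting it there does not increase the loss. Let $u_j$ be its average on block $j$. Given the learner's seed and observations, the unqueried labels are still independent with the same means. So as $N\to\infty$, Chebyshev's inequality shows that with probability $1-o(1)$,
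\[
\frac{\norm{\wh y-y}_1}N=\sum_j\big(\mu_j+(1-2\mu_j)u_j\big)+o(1),\qquad\frac{\OPT}N=|I|\Big(\frac12-\eta\Big)+o(1).
\]
Guess $\sigma_j=1$ if $u_j>1/2$, and $\sigma_j=-1$ otherwise. Each wrong guess adds at least $\eta$ to the excess loss divided by $N$, while an acceptable output has less than $\eps|I|/2$ to spare. So for large $N$, except with probability $2\delta$, fewer than $|I|/8$ guesses are wrong.

Let $\mathrm{err}_j(\sigma)$ be the probability that guess $j$ is wrong, let $m_j$ be the number of queries to block $j$, and let $\sigma^j$ be $\sigma$ with sign $j$ flipped. The divergence between Bernoulli variables with means $\frac12\pm\eta$ is at most $16\eta^2$. The Bretagnolle--Huber inequality and the chain rule for divergence~\cite[Theorem 14.2 and Lemma 15.1]{LS20} give
\begin{equation}\label{eq:bh}
\mathrm{err}_j(\sigma)+\mathrm{err}_j(\sigma^j)\ge\tfrac12\exp\big(-16\eta^2\E_\sigma m_j\big).
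\end{equation}

First take $I=\{j\}$. The left side of~\eqref{eq:bh} is at most $4\delta$, so $\E_\sigma m_j=\Omega(L/\eps^2)$. This gives the term $L/\eps^2$ in (c). For a nonadaptive learner $\E m_j$ does not depend on the labels, so the bound holds for all $j$ at once. Summing over $j$ proves (b).

Now take any $I$, and average~\eqref{eq:bh} over $j\in I$ and uniform $\sigma$. By Jensen's inequality,
\[
\tfrac18+2\delta\ge\tfrac14\exp\big(-16\eta^2m/|I|\big).
\]
So $m=\Omega(|I|/\eps^2)$, and $I=[d]$ completes (c).
\end{proof}

The instances for (a) and (b) have a minimizer with at most one nonzero coordinate, and the last family has one with at most $|I|$. So for $1\le s\le d$, $s$-sparse regression needs $\Omega((s+L)/\eps^2+dL/\eps)$ adaptive queries and $\Omega(dL/\eps^2)$ nonadaptive ones. The first bound matches Theorem~\ref{thm:class} up to logarithmic factors in $d$ and $1/\eps$, and the second matches Theorem~\ref{thm:main}.

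\end{document}
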